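# Robustness, performance and repeatability: when does randomization return the same controller twice?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sampling the plants and optimally discarding some of them yields, with high confidence, a controller that violates at most a fraction γ of the constraints and performs as well as the best controller that violates a fraction γ′ < γ. A second run, however, may return a very different controller. This paper asks whether some algorithm can keep both guarantees and also make the variance of the controller small, uniformly over the sampling probability. For feasible convex programs on a bounded domain, the answer is governed by the largest number h of support constraints. If γ > hγ′, removing constraints by vote makes the variance arbitrarily small. If γ ≤ hγ′, no algorithm does so with any number of samples, provided that γ ≤ 1/h and that some plant imposes no restriction on the domain. For γ′ ≤ 1/d, we also compute exactly the least achievable variance in the worst case over programs with d ≥ 2 variables.

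## I. INTRODUCTION

Randomized methods let the designer exchange a small amount of robustness for performance. Their theory certifies two numbers attached to the designed controller, its violation probability and its cost, see [1]–[5]. This note is concerned with the controller itself. If two engineers run the same method on independent samples, can they be sure to obtain nearly the same design?

### A. Robust programs and constraint removal

Consider the robust program

$$
\mathrm{RP}:\quad \min_{\alpha\in A}c^T\alpha\quad\text{subject to: } f_\delta(\alpha)\le0,\ \ \forall\delta\in\Delta ,
$$

where α collects the design parameters and δ is the uncertain plant. The following assumptions hold throughout.

- The domain $A\subset\mathbb R^d$ is compact and convex, and lies in the Euclidean ball $\{|\alpha|\le R\}$.
- Each $f_\delta$ is convex and continuous. We write $C_\delta=\{\alpha\in A:f_\delta(\alpha)\le0\}$.
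- RP is feasible.

Ties between optimal points are broken by least norm and, as is customary, measurability is taken for granted.

For a probability Pr on Δ, the violation probability and the chance-constrained optimal cost are

$$
V(\alpha)=\Pr\{\delta:\alpha\notin C_\delta\},\qquad J_\gamma=\min\{c^T\alpha:\alpha\in A,\ V(\alpha)\le\gamma\}.
$$

Fix $0<\gamma'<\gamma<1$ and $\beta\in(0,1)$. A point $\alpha\in A$ is called *admissible* if

$$
V(\alpha)\le\gamma\qquad\text{and}\qquad c^T\alpha\le J_{\gamma'}. \tag{1}
$$

Campi and Garatti [1], [2] showed how to obtain an admissible point with probability at least 1−β: extract N independent plants and remove the k constraints whose removal improves the cost most. The numbers N and k do not depend on Pr, and γ′ can be as close to γ as desired. In the scalar example of [1], the solution also concentrates around one value as N and k grow. With two variables, things already change.

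*Example 1 (two ill plants):* In the feed-forward problem of [1], a compensator $1+xz^{-1}$ has to cancel the plant $1/(1+\delta z^{-1})$. Suppose that most plants have δ = 0, while two rare ones have δ = ±0.9, and that the violation level allows one to give up either rare plant but not both. When the two are about equally likely, the sign of x returned by optimal removal can be decided by sampling noise. Averaging several runs is no remedy, since at the same cost the average violates both rare plants. Section III shows that no other algorithm offers a remedy either.

### B. Repeatable designs

A *design algorithm* maps N independent extractions from Pr, and possibly an independent random seed, to a point $\hat\alpha$ with $|\hat\alpha|\le R$. It may use full knowledge of RP and unlimited computation, but it sees Pr only through the extractions. It is *valid* if, for every Pr, $\hat\alpha$ is admissible with probability at least 1−β.

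We use $\mathbb P$ and $\mathbb E$ for the randomness of a run. The variance $\operatorname{Var}\hat\alpha=\mathbb E|\hat\alpha-\mathbb E\hat\alpha|^2$ is half the mean square distance between two independent runs. Let

$$
\sigma^2=\inf_{N}\ \inf_{\text{valid algorithms}}\ \sup_{\Pr}\ \operatorname{Var}\hat\alpha . \tag{2}
$$

We say that *repeatable design is possible* if $\sigma^2=0$.

The fact established here is that repeatability is a third term in the trade-off between robustness and performance. Below a sharp threshold on the ratio γ/γ′, it cannot be bought with more samples.

## II. REPEATABILITY RESULTS

Let h be the largest number of support constraints of a program formed by finitely many constraints of RP (see Appendix A). One always has h ≤ d. We disregard the trivial case h = 0.

The building block is optimal removal. Given $g\in(\gamma',1)$, let ξ be the solution obtained from n extractions by optimally removing $k=\lfloor n(\gamma'+g)/2\rfloor$ constraints, where n−k > d. By Theorems 1 and 2 of [1],

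$$
\mathbb P\{V(\xi)\le g,\ c^T\xi\le J_{\gamma'}\}\ge1-b, \tag{3}
$$

where

$$
b=\binom nd\sum_{i=0}^k\binom{n-d}{i}g^i(1-g)^{n-d-i}+\sum_{i=k+1}^n\binom ni\gamma'^{\,i}(1-\gamma')^{n-i}.
$$

The number b tends to zero exponentially as n grows. Consider now the following procedure.

**Removal by vote.**

1. Compute K independent copies of ξ, called the voters.
2. Extract m new plants, and discard each plant that is violated by at least K/h voters.
3. Solve the program with the remaining plants, and call the solution ζ.
4. Perform steps 1–3 independently T times, and return the average $\hat\alpha$ of $\zeta_1,\dots,\zeta_T$.

**Theorem 1:** Suppose that γ > hγ′. Fix T ≥ 1 and let

$$
\theta=1-\frac{h\gamma'}{\gamma},\qquad g=\gamma'+\frac{\theta\gamma}{4h},\qquad \eta=\frac{\theta\gamma}{8T}.
$$

If K, m > d and n are such that $b\le\theta\gamma/(4h)$ and

$$
Kb+\frac1\eta\exp\Big(-\frac{K\theta^2}{8h^2}\Big)+\binom md(1-\eta)^{m-d}\le\frac\beta T, \tag{4}
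$$

then removal by vote is valid, and $\operatorname{Var}\hat\alpha\le R^2/T$ for every Pr. In particular, $\sigma^2=0$.

*Proof:* see Appendix B.

*Remark 1:* The conditions are met by choosing K and m first, and n afterwards. The total number of extractions, N = T(Kn+m), is polynomial in d, T, 1/θ, 1/γ and log(1/β). The vote makes all rounds protect essentially one and the same set of plants, and this is why averaging becomes safe. Optimal removal is computationally hard in general, but any other source of voters satisfying (3) can replace it.

The factor h is not an artifact of the procedure. Call $\delta_0\in\Delta$ a *nominal plant* if $C_{\delta_0}=A$. Such a plant exists whenever the requirement for one plant is included in the definition of A.

**Theorem 2:** Suppose that Δ contains a nominal plant. There is a constant a > 0, depending on RP only, such that, if γ ≤ hγ′ and γ ≤ 1/h, then

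$$
\sigma^2\ge(1-\beta)\,a^2/8 .
$$

*Proof:* see Appendix D.

*Remark 2:* Thus, for every program with a nominal plant and every γ ≤ 1/h,

$$
\text{repeatable design is possible}\iff\gamma>h\gamma'. \tag{5}
$$

For instance, with ten support constraints, a repeatable 99%-guaranteed design cannot be promised to perform as well as the best 99.9%-guaranteed design. Like the guarantees of [1], statement (5) is uniform over Pr. The adverse Pr in Theorem 2 depends on the algorithm and on N, and particular probabilities can be much more benign.

*Remark 3:* The obstruction survives exact knowledge of Pr. Under the assumptions of Theorem 2, no rule Pr ↦ α(Pr) that is continuous in total variation is always admissible (Appendix D). A convex surrogate of the chance constraint must therefore lose a factor of at least h whenever its solution varies continuously with Pr.

### A. Below the threshold

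When repeatable design is impossible, one may ask how much variance must be accepted. Let

$$
s=\min\{d,\ \lceil\gamma/\gamma'\rceil-1\},
$$

the largest integer strictly below γ/γ′, capped at d.

**Theorem 3:** For every program with d ≥ 2 variables,

$$
\sigma^2\le(1-\beta)\,R^2\,\frac{d-s}{s(d-1)}. \tag{6}
$$

If $d\gamma'\le1$, or if $(1-\gamma')^{s+1}\le1-\gamma$, then equality holds for a linear program with a finite set Δ.

*Proof:* see Appendix E.

| d \ γ′ | 0.008 | 0.004 | 0.003 | 0.0018 | 0.00095 |
|---|---|---|---|---|---|
| 3 | 1 | 0.250 | 0 | 0 | 0 |
| 10 | 1 | 0.444 | 0.259 | 0.111 | 0 |
| 50 | 1 | 0.490 | 0.320 | 0.184 | 0.082 |

TABLE I. Worst-case value of $\sigma^2/((1-\beta)R^2)$ for γ = 0.01.

*Remark 4:* The worst-case variance is a staircase in γ/γ′, as Table I illustrates. Its first step, γ ≤ 2γ′, has height $(1-\beta)R^2$, while no output in the ball has variance above $R^2$. The levels γ = 0.4 and γ′ = 0.3 used in [1] satisfy the second condition for equality and lie on this step for every d ≥ 2.

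A large variance might only mean that the algorithm hesitates between two controllers. When γ′ is close to γ, much more can happen. Let $S=\{\alpha:|\alpha|=R,\ \alpha_d=0\}$ and $\epsilon=\gamma-\gamma'$.

**Theorem 4:** Let d ≥ 3 and γ′ ≤ 0.8. There is a program with the following property. For every probability ν on S and every valid algorithm, there is a Pr such that, for all Borel sets U,

$$
\mathbb P\{\hat\alpha\text{ is admissible and }\hat\alpha\in U\}\le\nu\Big\{x:\operatorname{dist}(x,U)\le8R\sqrt{\epsilon/\gamma'}\Big\}. \tag{7}
$$

If ν is uniform and U is a ball of radius r, the right-hand side is at most $\big(r/R+8\sqrt{\epsilon/\gamma'}\big)^{d-2}$.

*Proof:* see Appendix F.

In other words, on this program and for small ε/γ′, every valid algorithm can be forced to behave almost like a uniform draw from a sphere.

### B. Comparison with earlier results

The violation bound of [1] has been refined in [2]–[5]. These refinements control the violation of the solution and leave its location open. Stability of chance-constrained solutions is known under concavity and growth assumptions, see [7]. No such assumption is made here, and the algorithm is free to select any admissible point. To our knowledge, the quantity (2) has not been studied before.

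Related questions have been studied in learning theory. The replicable algorithms of [8] share their random seed between runs, whereas our runs share nothing. The squared distance between runs is used in [9] for convex optimization with inexact oracles. The closest results are [10] and [11], where Sperner and Borsuk–Ulam arguments limit the ability of a learner to confine its output to a short list. In particular, [11] shows that only finite classes can be learned agnostically, to arbitrary accuracy, with lists of bounded size.

We borrow from these works the idea of moving Pr continuously and applying a topological theorem. What is new is the exact relaxation (5) at which the obstruction disappears, program by program, together with the exact variance (6) and the bound (7). The voting threshold 1/h is akin to Hochbaum's rounding for covering problems [12], and to the use of Helly-type numbers in [13] to turn a vote into a proper classifier. The final averaging is in the spirit of bagging [14].

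## III. A SIMPLE EXAMPLE

We return to Example 1, where the threshold can be seen directly. The 2-norm of the cancellation error is $|x-\delta|/\sqrt{1-\delta^2}$. With α = (x,q) and $A=\{|x|\le q\le3\}$, the program is

$$
\min_{(x,q)\in A}q\quad\text{subject to: }|x-\delta|\le q\sqrt{1-\delta^2},\quad\delta\in[-0.9,0.9].
$$

The plant δ = 0 is nominal. With both plants ±0.9 in place, the optimal cost is $0.9/\sqrt{0.19}\approx2.065$. With only one of them, the solution is $\alpha_\pm=(\pm q_0,q_0)$, where $q_0=0.9/(1+\sqrt{0.19})\approx0.627$. Hence h = 2.

Take γ = 0.01, γ′ = 0.008 and β < 1/2. Give probabilities $p_-,p_+$ to the plants −0.9, 0.9, and the rest to the nominal plant. Move $(p_-,p_+)$ along the two segments from (0.008, 0.02) to (0.008, 0.008) to (0.02, 0.008).

Along this path $J_{\gamma'}=q_0$, and the two ill plants cannot both be violated. So only $\alpha_+$ and $\alpha_-$ can be admissible. At the start only $\alpha_+$ is admissible, and at the end only $\alpha_-$. For any valid algorithm, the probabilities of returning these two points vary continuously, so somewhere they are equal. There the algorithm returns each of the compensators $1\pm q_0z^{-1}$ with probability at least (1−β)/2, however large N is.

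By (5), repeatable design at γ = 0.01 remains impossible for every γ′ ≥ 0.005, and becomes possible as soon as γ′ < 0.005.

## APPENDIX

### A. Support constraints

For a finite set $F\subset\Delta$, let J(F) be the least cost over A subject to the constraints in F.

*Definition 1:* A plant δ ∈ F is a *support constraint* for F if $J(F\setminus\{\delta\})<J(F)$.

Let B ⊂ F be minimal such that J(B) = J(F). Every element of B is a support constraint for B, and B contains every support constraint for F. This gives two facts.

- **(S1)** Every finite F has a subset B with |B| ≤ h and J(B) = J(F).
- **(S2)** There is a set of h plants, all of which are support constraints for that set.

For completeness, we recall why h ≤ d (see [6]) and (3) hold also in the presence of ties. The points of A that precede the solution for F, first in cost and then in norm, form a convex set L. The sets L and $C_\delta$, δ ∈ F, have empty intersection, while the $C_\delta$ have a common point. By Helly's theorem, at most d constraints already exclude L, and so they determine the same solution. Hence h ≤ d.

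Likewise, ξ is the solution for some d of the n extractions, and it violates at most k of the others. A union bound over these d extractions bounds $\mathbb P\{V(\xi)>g\}$ by the first term of b. This argument applies to any k with n−k > d, including k = 0.

Finally, $J_{\gamma'}$ is attained, because V is lower semicontinuous by Fatou's lemma. If $c^T\xi>J_{\gamma'}$, a fixed minimizer violates more than k extractions. The probability of this event is at most the second term of b.

### B. Proof of Theorem 1

*Cost.* Except with probability TKb, all voters in all rounds have cost at most $J_{\gamma'}$. Suppose that this is so, and consider one round. Each retained plant is violated by fewer than K/h voters. Thus any h or fewer retained plants are simultaneously satisfied by some voter. By (S1), $c^T\zeta_j\le J_{\gamma'}$ for every j, and hence $c^T\hat\alpha\le J_{\gamma'}$.

*Violation.* Let $y(\delta)=\mathbb P\{\xi\notin C_\delta\}$, and define the deterministic set

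$$
G=\{\delta:\ y(\delta)\le(1-\theta/4)/h\}.
$$

By Fubini's theorem and (3), $\int y\,d\!\Pr=\mathbb EV(\xi)\le g+b$. Markov's inequality gives

$$
\Pr(G^c)\le\frac{h(g+b)}{1-\theta/4}\le\gamma\,\frac{1-\theta/2}{1-\theta/4}\le\gamma(1-\theta/4). \tag{8}
$$

Let $O_j\subset\Delta$ be the set of all plants violated by at least K/h voters of round j. For δ ∈ G, Hoeffding's inequality gives $\mathbb P\{\delta\in O_j\}\le\exp(-K\theta^2/(8h^2))$. By Fubini's theorem and Markov's inequality,

$$
\mathbb P\{\Pr(G\cap O_j)>\eta\}\le\eta^{-1}\exp(-K\theta^2/(8h^2)). \tag{9}
$$

Next, condition on the voters of round j, and replace $C_\delta$ by A for $\delta\in O_j$. Then $\zeta_j$ solves a program with m independent constraints and no removal. Appendix A with k = 0 gives

$$
\mathbb P\big\{\Pr\{\delta\notin O_j:\zeta_j\notin C_\delta\}>\eta\big\}\le\binom md(1-\eta)^{m-d}. \tag{10}
$$

By convexity, a plant violated by $\hat\alpha$ is violated by some $\zeta_j$. It therefore lies in $G^c$, or in some $G\cap O_j$, or in one of the sets measured in (10). If none of the events in (9) and (10) occurs, then

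$$
V(\hat\alpha)\le\gamma(1-\theta/4)+2T\eta=\gamma .
$$

By (4), the total probability of the excluded events is at most β.

*Variance.* The $\zeta_j$ are independent and have norm at most R, so $\operatorname{Var}\hat\alpha\le R^2/T$. □

### C. Steering the output of an algorithm

Let $\Sigma=\{u\in\mathbb R^M:u\ge0,\ \sum_iu_i=1\}$, and set

$$
t_i(u)=1-u_i/\max_ju_j .
$$

These functions are continuous, at least one of them vanishes at each u, and $t_i(u)=1$ when $u_i=0$. The first lemma is a classical form of Brouwer's theorem.

**Lemma 1:** If Ψ: Σ → Σ is continuous and $\Psi_i(u)=0$ whenever $u_i=0$, then Ψ is onto.

*Proof:* Given π ∈ Σ, let $e_i(u)=\max\{\pi_i-\Psi_i(u),0\}$ and $e=\sum_ie_i$. The map with components $(u_i+e_i(u))/(1+e(u))$ has a fixed point, at which $e\,u_i=e_i$ for all i. If e > 0, then $\Psi_i(u)>\pi_i\ge0$ for some i. For this index $e_i=0$, so $u_i=0$ and $\Psi_i(u)=0$, a contradiction. Hence e = 0 and Ψ(u) = π. □

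**Lemma 2:** Let $\Pr_u$, u ∈ Σ, be continuous in total variation, with violation functions $V_u$. Let $\gamma^+\in(\gamma,1]$, let D ⊂ A be a Borel set, and let $\lambda:D\to\mathbb R^M_+\setminus\{0\}$ be a bounded Borel map. Suppose that:

- (a) for a dense set of u, all points admissible for $\Pr_u$ lie in D;
- (b) if α ∈ D, $\lambda_i(\alpha)>0$ and $u_i=0$, then $V_u(\alpha)\ge\gamma^+$.

Then, for every valid algorithm and every π ∈ Σ, there are u ∈ Σ and a probability Q on D such that $\int\lambda\,dQ$ is a positive multiple of π and, under $\Pr_u$,

$$
\operatorname{Var}\hat\alpha\ge(1-\beta)\operatorname{Var}Q, \tag{11}
$$

$$
\mathbb P\{\hat\alpha\text{ is admissible and }\hat\alpha\in U\}\le Q(U)\quad\text{for all Borel }U\subset D. \tag{12}
$$

*Proof:* Choose a continuous function ψ: [0,1] → [0,1] equal to 1 on [0,γ] and to 0 on $[\gamma^+,1]$. Put $w_u=\psi(V_u)$ on D. Outside D, set both $w_u$ and λ to zero. Let

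$$
W(u)=\mathbb E_u\,w_u(\hat\alpha),\qquad L(u)=\mathbb E_u\,[w_u(\hat\alpha)\lambda(\hat\alpha)].
$$

The total variation distance between the laws of $\hat\alpha$ under $\Pr_u$ and $\Pr_{u'}$ is at most N times that between $\Pr_u$ and $\Pr_{u'}$. Also, $w_u(\alpha)$ is continuous in u, uniformly in α. So W and L are continuous.

Validity and (a) give W ≥ 1−β on a dense set, and hence everywhere. In particular L(u) ≠ 0. By (b), $L_i(u)=0$ when $u_i=0$. Lemma 1, applied to $L/\sum_iL_i$, provides a u for which L(u) is a positive multiple of π.

For this u, define $Q(U)=\mathbb E_u[w_u(\hat\alpha)\mathbf 1_U(\hat\alpha)]/W(u)$. Then

$$
\operatorname{Var}\hat\alpha\ge\mathbb E_u\big[w_u(\hat\alpha)|\hat\alpha-\mathbb E_u\hat\alpha|^2\big]\ge W(u)\operatorname{Var}Q,
$$

which gives (11). Inequality (12) holds because $w_u=1$ at admissible points of D and W(u) ≤ 1. □

### D. Proof of Theorem 2

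Since γ′ < γ ≤ hγ′, we have h ≥ 2. Take $B=\{\delta_1,\dots,\delta_h\}$ as in (S2), and let

$$
\bar J=\max_iJ(B\setminus\{\delta_i\})<J(B),\qquad\lambda_i(\alpha)=\operatorname{dist}(\alpha,C_{\delta_i}).
$$

No point of cost at most $\bar J$ satisfies all of B. By compactness,

$$
a=\min\big\{\max_i\lambda_i(\alpha):\alpha\in A,\ c^T\alpha\le\bar J\big\}>0 .
$$

Let $D=\{\alpha\in A:c^T\alpha\le\bar J,\ \min_i\lambda_i(\alpha)=0\}$ and M = h. Put $\gamma^+=(1-\gamma')/(h-1)$, which exceeds γ because γ′ < γ ≤ 1/h. Define

$$
\Pr\nolimits_u\{\delta_i\}=\gamma'+(\gamma^+-\gamma')\,t_i(u).
$$

These masses add up to at most $\gamma'+(h-1)\gamma^+=1$. The remaining mass is given to the nominal plant.

For each u, some $\delta_i$ has mass γ′, so $J_{\gamma'}\le\bar J$. Unless u is the barycenter of Σ, the total mass of B exceeds hγ′ ≥ γ, so an admissible point satisfies at least one plant of B. This proves (a). Condition (b) holds because $\delta_i$ has mass $\gamma^+$ when $u_i=0$.

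Apply Lemma 2 with π uniform. Under the resulting Q, all the $\lambda_i$ have the same mean μ. At each α ∈ D, one $\lambda_i$ is zero and another is at least a. Since every $\lambda_i$ is 1-Lipschitz,

$$
\frac a2\le\max_i|\lambda_i(\alpha)-\mu|\le\int|\alpha-\alpha'|\,dQ(\alpha').
$$

Squaring, using Jensen's inequality and integrating in α gives $a^2/4\le2\operatorname{Var}Q$. The theorem follows from (11). □

For Remark 3, suppose that a continuous rule is always admissible. Then $\alpha(\Pr_u)\in D$ for all u, by (a) and because D is closed. By (b), the map $u\mapsto\lambda(\alpha(\Pr_u))$, normalized to have sum one, satisfies the assumptions of Lemma 1. But it always has a zero component, so it is not onto, a contradiction.

### E. Proof of Theorem 3

By scaling, let R = 1. Put

$$
\kappa=\prod_{j=s+1}^d\Big(1-\frac1{(j-1)^2}\Big)=\frac{d(s-1)}{s(d-1)},\qquad\text{so that}\qquad1-\kappa=\frac{d-s}{s(d-1)} .
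$$

The case z = 0 of the next lemma uses the successive projections of Bárány and Füredi [15].

**Lemma 3:** Let z lie in the convex hull of at most d points of the unit ball. Then some y in the convex hull of at most s of them satisfies $|y-\kappa z|^2\le1-\kappa$.

*Proof:* First let z = 0. We maintain a subset of the points and a point y in its convex hull, such that $y^T(p-y)=0$ for every p in the subset. Initially y = 0.

Pass to a minimal subset whose hull contains y. It forms a simplex, with j vertices say, and y is in its relative interior. All vertices are within $\sqrt{1-|y|^2}$ of y. If j ≤ s, stop. Otherwise, some vertex p has barycentric weight μ ≤ 1/j. The point $y-\frac{\mu}{1-\mu}(p-y)$ is on the relative boundary, within $\sqrt{1-|y|^2}/(j-1)$ of y.

Replace y by a nearest point y′ of the relative boundary. It is the orthogonal projection of y on the affine hull of a facet, so the orthogonality condition holds for that facet. Moreover,

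$$
1-|y'|^2=1-|y|^2-|y'-y|^2\ge(1-|y|^2)\Big(1-\frac1{(j-1)^2}\Big).
$$

The value of j decreases at each step. At termination, therefore, $1-|y|^2\ge\kappa$.

Now let |z| < 1. Take a Lorentz boost Λ of $\mathbb R^{1+d}$ with $\Lambda(1,z)=(\sqrt{1-|z|^2},0)$. This linear map preserves the bilinear form $tt'-x^Tx'$ and the cone $\{t\ge|x|\}$. For x in the unit ball, write $\Lambda(1,x)=\ell(x)(1,\tilde x)$ with ℓ(x) > 0. The bijection $x\mapsto\tilde x$ of the ball maps convex hulls onto convex hulls, and $\tilde z=0$. Preservation of the form gives

$$
\ell(x)=\frac{1-x^Tz}{\sqrt{1-|z|^2}},\qquad1-|x|^2=\ell(x)^2(1-|\tilde x|^2).
$$

By the first case, some y in the hull of at most s of the points has $1-|\tilde y|^2\ge\kappa$. Using $v^2/w\ge2v-w$ for w > 0,

$$
1-|y|^2\ge\kappa\,\frac{(1-y^Tz)^2}{1-|z|^2}\ge\kappa\,(1-2y^Tz+|z|^2).
$$

Hence $|y-\kappa z|^2\le(1-\kappa)(1-\kappa|z|^2)\le1-\kappa$.

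Finally, if |z| = 1, then z is one of the points and y = z works. □

**Lemma 4:** Let $x_0,\xi_1,\dots,\xi_T\in A$, let z be in the convex hull of the $\xi_j$, and let $J=\max_jc^T\xi_j$. Then z is a convex combination of at most d points, each of which lies on a segment $[x_0,\xi_j]$ and has cost at most J.

*Proof:* The case $z=x_0$ is immediate. Otherwise, minimize $\sum_j\mu_j$ subject to μ ≥ 0 and $z-x_0=\sum_j\mu_j(\xi_j-x_0)$. A basic optimal solution has at most d nonzero entries and satisfies $0<\sum_j\mu_j\le1$.

It suffices to find $\tau_j\in(0,1]$ such that $\sum_j\mu_j/\tau_j=1$ and each point $x_0+\tau_j(\xi_j-x_0)$ has cost at most J. If $c^Tx_0\le J$, take every $\tau_j$ equal to $\sum_i\mu_i$. Otherwise, the cost condition holds for all $\tau_j\in[\tau_j^0,1]$, where

$$
\tau_j^0=\frac{c^Tx_0-J}{c^Tx_0-c^T\xi_j}\in(0,1].
$$

We have $\sum_j\mu_j/\tau_j^0=(c^Tx_0-c^Tz)/(c^Tx_0-J)\ge1\ge\sum_j\mu_j$. The intermediate value theorem gives the required $\tau_j$. □

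*Upper bound.* Let $x_0$ be feasible for RP, and put g = γ/s > γ′. Let z be the average of T independent copies $\xi_j$ of ξ, with n so large that Tb < β.

Lemmas 4 and 3 provide a point y in the convex hull of $x_0$ and at most s of the $\xi_j$, with

$$
c^Ty\le\max_jc^T\xi_j,\qquad|y-\kappa z|^2\le1-\kappa .
$$

Any plant violated by y is violated by one of these $\xi_j$. So, except with probability Tb, we have $V(y)\le sg=\gamma$ and $c^Ty\le J_{\gamma'}$.

Using an independent coin, return κz with probability β−Tb, and y otherwise. This algorithm is valid. By the triangle inequality in $L^2$,

$$
\sqrt{\operatorname{Var}\hat\alpha}\le\sqrt{\mathbb E|\hat\alpha-\kappa z|^2}+\kappa\sqrt{\operatorname{Var}z}\le\sqrt{(1-\beta+Tb)(1-\kappa)}+\frac1{\sqrt T}.
$$

Letting n → ∞, and then T → ∞, proves (6).

*Lower bound.* We may assume s < d. Let $v_1,\dots,v_d$ be the vertices of a regular simplex inscribed in S, and let $v_0=(0,\dots,0,1)$. Let A be the convex hull of these d+1 points, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. The cost is $\alpha_d=\lambda_0$. A plant is a subset δ of {1,…,d}, and

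$$
f_\delta(\alpha)=\sum_{i\in\delta}\lambda_i(\alpha).
$$

The point $v_0$ satisfies all constraints. One can think of $\lambda_i$ as the effort assigned to actuator i, and of δ as the set of failed actuators.

Choose a random set δ′ that contains each i with probability γ′ and meets each set of s+1 indexes with probability at least γ. If dγ′ ≤ 1, make the events {i ∈ δ′} disjoint, and use (s+1)γ′ ≥ γ. If $(1-\gamma')^{s+1}\le1-\gamma$, make them independent. With M = d, let $\Pr_u$ be the law of the set obtained by adding each i to δ′, independently, with probability $t_i(u)$.

Let D consist of the points of A with $\lambda_0=0$ and at most s nonzero $\lambda_i$. If $t_i(u)=0$, then $V_u(v_i)=\gamma'$. Hence $J_{\gamma'}=0$, and admissible points have $\lambda_0=0$. If u has a unique largest entry, every set of s+1 indexes contains an i with $t_i(u)>0$. Such a set is then met by δ with probability strictly greater than γ. This proves (a). Condition (b) holds with $\gamma^+=1$ and $\lambda=(\lambda_1,\dots,\lambda_d)$.

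Lemma 2 with π uniform gives a Q with mean $\frac1d\sum_{i\ge1}v_i=0$. Since $v_i^Tv_j=-1/(d-1)$ for distinct i, j ≥ 1, every α ∈ D satisfies

$$
|\alpha|^2=\frac{d\sum_i\lambda_i^2-1}{d-1}\ge\frac{d/s-1}{d-1}=1-\kappa .
$$

So $\operatorname{Var}Q\ge1-\kappa$, and (11) completes the proof. □

### F. Proof of Theorem 4

Let R = 1, and let Φ and φ be the standard normal distribution function and density. We first note that

$$
\Phi(x)\ge\Phi(1)\Big(1+\frac{1-x^{-2}}7\Big),\qquad1\le x\le\infty. \tag{13}
$$

Indeed, $\Phi(x)-\Phi(1)-\frac12\varphi(1)(1-x^{-2})$ vanishes at x = 1. Its derivative has the sign of $x^3\varphi(x)-\varphi(1)$, so it first increases and then decreases. Its limit is $1-\Phi(1)-\varphi(1)/2>0.03$, so it is nonnegative. Finally, $\varphi(1)/(2\Phi(1))>0.143>1/7$.

*The program.* Put $\omega=\sqrt{7\epsilon/\gamma'}$. Let $v_1,\dots,v_M$ be a maximal subset of S with pairwise distances greater than 2ω. Let $v_0=(0,\dots,0,1)$, let $A=\operatorname{conv}(S\cup\{v_0\})$, and let the cost be $\alpha_d$. A plant is a pair (I,H), where I ⊂ {1,…,M} and H is a closed half-space or $\mathbb R^d$. Its constraint function is the distance to

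$$
C_{(I,H)}=\operatorname{conv}\Big(\{v_0\}\cup\big(H\cap\operatorname{conv}\{v_i:i\in I\}\big)\Big).
$$

*The probabilities.* Under $\Pr_u$, the set I contains each i independently with probability $1-t_i(u)$. Independently of I, with probability γ′/Φ(1) < 1 we take $H=\{x:Z^Tx\ge1\}$, where Z is a standard normal vector. Otherwise $H=\mathbb R^d$.

If $t_i(u)=0$, then $V_u(v_i)=\gamma'$, so $J_{\gamma'}=0$. An admissible α therefore has $\alpha_d=0$. Since $V_u(\alpha)<1$, it lies in $\operatorname{conv}\{v_1,\dots,v_M\}$. By (13), it also satisfies

$$
\gamma\ge\Pr\nolimits_u\{\alpha\notin H\}=\gamma'\,\frac{\Phi(1/|\alpha|)}{\Phi(1)}\ge\gamma'\Big(1+\frac{1-|\alpha|^2}7\Big).
$$

Hence, for every u, all admissible points lie in

$$
D=\{\alpha\in\operatorname{conv}\{v_1,\dots,v_M\}:\ 1-|\alpha|^2\le\omega^2\}.
$$

For α ∈ D, any convex representation $\alpha=\sum_{i\ge1}\mu_iv_i$ satisfies

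$$
\sum_{i\ge1}\mu_i|v_i-\alpha|^2=1-|\alpha|^2\le\omega^2 .
$$

It thus gives positive weight to a vertex within ω of α. By the separation of the $v_i$, there is exactly one vertex this close, say $v_{i(\alpha)}$. Consequently α violates every plant (I,H) with i(α) ∉ I. So (b) holds with $\gamma^+=1$ and with λ(α) equal to the i(α)-th unit vector.

*Steering.* By maximality, S can be partitioned into Borel sets $S_i$, with $S_i$ within distance 2ω of $v_i$. Apply Lemma 2 with $\pi_i=\nu(S_i)$. Then $Q\{i(\alpha)=i\}=\nu(S_i)$. If U ∩ D contains a point with index i, all of $S_i$ is within 3ω of U. Therefore

$$
Q(U\cap D)\le\nu\{x:\operatorname{dist}(x,U)\le3\omega\}.
$$

Since $3\omega\le8\sqrt{\epsilon/\gamma'}$, inequality (7) follows from (12).

For the last assertion, a ball of radius ρ < 1 meets S inside a cap of angular radius arcsin ρ. The area of this cap is proportional to

$$
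\int_0^\rho\frac{x^{d-3}}{\sqrt{1-x^2}}\,dx\le\rho^{d-2}\int_0^1\frac{x^{d-3}}{\sqrt{1-x^2}}\,dx,
$$

and the last integral corresponds to a hemisphere. The uniform probability of the ball is thus at most $\rho^{d-2}$, a bound that is trivial for ρ ≥ 1. Take $\rho=r+8\sqrt{\epsilon/\gamma'}$. □
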